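\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}[lemma]{Remark}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{setting}[lemma]{Setting}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fr}{\mathfrak{r}}
\newcommand{\bU}{\mathbf{U}}

\title{A short proof of the Hutzenthaler--Nguyen lower bound\\
for multilevel Picard approximations\\
of a Hamilton-Jacobi-Bellman equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hutzenthaler and Nguyen found a Hamilton-Jacobi-Bellman equation for which multilevel Picard (MLP) approximations suffer from the curse of dimensionality in the following sense. For every $p\geq0$ and every fixed level $n>2p$, the Euclidean $L^2$-error for the solution and its gradient at the origin grows faster than $d^p$ in the dimension $d$. We give a short, self-contained proof of this theorem. It consists of an exact formula for second moments and a telescoping argument, and it uses neither upper bounds for the approximations nor any property of the solution. The same formula also improves the explicit error bounds known for this example.
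\end{abstract}

\tableofcontents

\section{Introduction}

Stochastic control problems with many state variables lead to Hamilton-Jacobi-Bellman (HJB) equations in high dimensions. A basic question about any numerical method for such partial differential equations (PDEs) is how its error depends on the dimension.

This article concerns the following example from \cite{HN}. A controller adds to a $d$-dimensional Brownian motion a drift which has Euclidean length at most one and whose first component vanishes. The reward is the modulus of the first coordinate at time $1$. The corresponding HJB equation is \eqref{eq:pde} below. The control has no influence on the reward, so the value function is
\begin{equation}\label{eq:value}
[0,1]\times\R^d\ni(t,x)\mapsto\E\bigl[|x_1+\sqrt{1-t}\,\zeta|\bigr],
\end{equation}
where $\zeta$ is a standard normal random variable.

Full history recursive multilevel Picard (MLP) approximations go back to \cite{EHJK,HJKNW}. They combine Picard iteration with the telescoping sums of multilevel Monte Carlo methods \cite{Heinrich,Giles}. Gradient-dependent nonlinearities are treated, e.g., in \cite{HJK,NNW}, and the scheme \eqref{eq:mlp} below comes from \cite{HJK}. There it is shown to have polynomial complexity under assumptions which include a dimension-free bound on the sum of the coordinatewise Lipschitz constants of the nonlinearity. Hutzenthaler and Nguyen \cite{HN} used the above example to show that the scheme can behave badly if only the Euclidean Lipschitz constant is dimension-free. More recently, a different nonlinear Monte Carlo scheme was shown in \cite{BDFJK} to have polynomial complexity for classes of gradient-dependent equations under Euclidean Lipschitz conditions.

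The contribution of this article is a short proof of the main result of \cite{HN}, which reads as follows.

\begin{theorem}[{\cite[Theorem 1.1]{HN}}]\label{thm:main}
Write $\Theta=\bigcup_{n\in\N}\Z^n$ and denote Euclidean norms by $\|\cdot\|$. For $d\in\N=\{1,2,\ldots\}$ and $x\in\R^d$ put $g_d(x)=|x_1|$ and $f_d(x)=(\sum_{j=2}^d|x_j|^2)^{1/2}$. Let $u_d\colon[0,1]\times\R^d\to\R$ be of class $C^{1,2}$ on $[0,1)\times\R^d$ and satisfy
\begin{equation}\label{eq:pde}
\tfrac{\partial}{\partial t}u_d+\tfrac12\Delta_xu_d+f_d\circ\nabla_xu_d=0
\ \text{ on }[0,1)\times\R^d,\qquad u_d(1,\cdot)=g_d.
\end{equation}
On a probability space $(\Omega,\mathcal F,\P)$ let $\fr^\theta\colon\Omega\to(0,1)$, $\theta\in\Theta$, be i.i.d.\ with $\P(\fr^0\leq b)=\sqrt b$ for $b\in[0,1]$,\footnote{In \cite{HN} the value $\fr^\theta=1$ is allowed as well. We have removed the null set on which it occurs for some $\theta$.} and put $\cR^\theta_t=t+(1-t)\fr^\theta$. For every $d\in\N$ let $W^{d,\theta}$, $\theta\in\Theta$, be independent standard $d$-dimensional Brownian motions on $[0,1]$ with continuous paths, jointly independent of $(\fr^\theta)_{\theta\in\Theta}$. For $d,m\in\N$, $\theta\in\Theta$ define
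$\bU^{d,\theta}_{n,m}=(U^{d,\theta}_{n,m},V^{d,\theta}_{n,m})\colon[0,1)\times\R^d\times\Omega\to\R\times\R^d$
by $\bU^{d,\theta}_{-1,m}=\bU^{d,\theta}_{0,m}=0$ and, for $n\in\N$, by
\begin{equation}\label{eq:mlp}
\begin{split}
&\bU^{d,\theta}_{n,m}(t,x)=(g_d(x),0)
+\sum_{i=1}^{m^n}\tfrac{g_d\bigl(x+W^{d,(\theta,0,-i)}_1-W^{d,(\theta,0,-i)}_t\bigr)-g_d(x)}{m^n}
\Bigl(1,\tfrac{W^{d,(\theta,0,-i)}_1-W^{d,(\theta,0,-i)}_t}{1-t}\Bigr)\\
&\quad+\sum_{\ell=0}^{n-1}\sum_{i=1}^{m^{n-\ell}}
\Bigl(f_d\circ V^{d,(\theta,\ell,i)}_{\ell,m}-\mathbf 1_{\N}(\ell)\,f_d\circ V^{d,(\theta,-\ell,i)}_{\ell-1,m}\Bigr)
\Bigl(\cR^{(\theta,\ell,i)}_t,\,x+W^{d,(\theta,\ell,i)}_{\cR^{(\theta,\ell,i)}_t}-W^{d,(\theta,\ell,i)}_t\Bigr)\\
&\qquad\qquad\qquad\cdot\frac{2\sqrt{(1-t)(\cR^{(\theta,\ell,i)}_t-t)}}{m^{n-\ell}}
\Biggl(1,\frac{W^{d,(\theta,\ell,i)}_{\cR^{(\theta,\ell,i)}_t}-W^{d,(\theta,\ell,i)}_t}{\cR^{(\theta,\ell,i)}_t-t}\Biggr).
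\end{split}
\end{equation}
Then every $p\in[0,\infty)$ and every $n\in\N$ with $n>2p$ satisfy
\begin{equation}\label{eq:main}
\liminf_{d\to\infty}\frac1{d^p}\Bigl(\E\Bigl[\bigl\|\bU^{d,0}_{n,n}(0,0)-(u_d,\nabla_xu_d)(0,0)\bigr\|^2\Bigr]\Bigr)^{1/2}=\infty.
\end{equation}
\end{theorem}

We deduce Theorem~\ref{thm:main} from Corollary~\ref{cor:error} at the end of Section~\ref{sec:lower}. To our knowledge the only earlier proof is the one in \cite{HN}. From it we take the ideas of tracking the second moment of $f_d\circ V^{d,0}_{n,m}$ and of using that the Monte Carlo summands are centered. That proof isolates the top level $\ell=n-1$ of \eqref{eq:mlp} and shows that it dominates all other terms for large $d$. This requires upper bounds for MLP approximations, recursions for iterated singular integrals, a reflected copy of the scheme, and a variance inequality for dependent summands. The last step appeals to uniqueness for \eqref{eq:pde}.

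We replace all of this by two observations. First, $V^{d,0}_{n,m}(t,x)$ depends on $x$ only through $x_1$. Its last $d-1$ coordinates are therefore conditionally centered Gaussian at every point $(t,x)$, and their second moment is \emph{exactly} a sum of nonnegative contributions of the levels. Second, the level differences cannot all be small, because by telescoping their $L^2$-norms add up to at least the $L^2$-norm of $f_d\circ V^{d,0}_{n-1,m}$. So each step of the recursion gains a factor of order $d$ in the second moment, and we never need to know which level is responsible. As the result is a bound on a variance, the function $u_d$ plays no role.

Section~\ref{sec:constants} is not needed for Theorem~\ref{thm:main}. It shows that the same formula also gives the explicit estimates of \cite[Theorem 3.2 and Corollary 3.3]{HN}, in a sharper form.

\section{An exact formula for second moments of MLP approximations}\label{sec:formula}

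In this section we fix the dimension and compute the second moment of the last $d-1$ coordinates of the approximations. Expectations of nonnegative random variables are taken in $[0,\infty]$, so no integrability has to be checked.

\begin{setting}\label{set}
Consider the objects of Theorem~\ref{thm:main}, fix $d,m\in\N$ with $d\geq2$, and omit $d$ and $m$ from the notation. For $n\in\N_0$, $\ell\in\N$, $\theta\in\Theta$, $(t,x)\in[0,1)\times\R^d$ put $F^\theta_n=f\circ V^\theta_n$ and
\begin{align*}
a_n(t,x)&=\E\bigl[|F^0_n(t,x)|^2\bigr],
& b_\ell(t,x)&=\E\bigl[|F^0_\ell(t,x)-F^1_{\ell-1}(t,x)|^2\bigr],\\
e_n(t,x)&=\tfrac{(1-t)^n}{n!},
& h(t,x)&=\tfrac1{1-t}\E\bigl[|g(x+W^0_{1-t})-g(x)|^2\bigr].
\end{align*}
For measurable functions $\varphi$ on $[0,1)\times\R^d$ which are bounded or $[0,\infty]$-valued put
\[
(K\varphi)(t,x)=4(1-t)\,\E\bigl[\varphi\bigl(\cR^0_t,\,x+W^0_{\cR^0_t}-W^0_t\bigr)\bigr].
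\]
\end{setting}

\begin{remark}[Structure of the recursion]\label{rem:structure}
In Setting~\ref{set} there are measurable maps $\Phi_n$, $n\in\N_0$, which do not depend on $\theta$ and satisfy
\[
V^\theta_n(t,x)=\Phi_n\bigl(t,x_1,(\fr^{(\theta,\vartheta)},W^{(\theta,\vartheta)})_{\vartheta\in\Theta}\bigr).
\]
This follows by induction on $n$. Indeed, $x$ enters \eqref{eq:mlp} only through $g$ and through the space arguments of approximations of lower level, and the evaluation $(s,w)\mapsto w(s)$ of continuous paths is jointly continuous. In particular, the law of $F^\theta_n$ does not depend on $\theta$, and for $\ell,i\in\N$ the pair $(F^{(0,\ell,i)}_\ell,F^{(0,-\ell,i)}_{\ell-1})$ has the same law as $(F^0_\ell,F^1_{\ell-1})$.
\end{remark}

\begin{lemma}\label{lem:elementary}
In Setting~\ref{set} we have $\frac12\leq h\leq1$ and $Ke_{n-1}\geq4e_n$ for all $n\in\N$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:elementary}]
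For $w\in\R$ we have $\bigl||x_1+w|-|x_1|\bigr|\leq|w|$, with equality if $x_1w\geq0$. By the symmetry of the normal distribution this gives the bounds for $h$. Next, $\fr^0\leq\sqrt{\fr^0}$ and $\sqrt{\fr^0}$ is uniformly distributed on $(0,1)$. Hence $\E[(1-\fr^0)^{n-1}]\geq1/n$. The second claim now follows from $1-\cR^0_t=(1-t)(1-\fr^0)$.
\end{proof}

\begin{proposition}\label{prop:formula}
In Setting~\ref{set} we have for all $n\in\N$ that
\begin{equation}\label{eq:formula}
a_n=(d-1)\Biggl[\frac h{m^n}+\sum_{\ell=1}^{n-1}\frac{Kb_\ell}{m^{n-\ell}}\Biggr].
\end{equation}
Moreover, all $n\in\N$, $(t,x)\in[0,1)\times\R^d$, $z\in\R^{d+1}$ satisfy
\begin{equation}\label{eq:variance}
\E\bigl[\|\bU^0_n(t,x)-z\|^2\bigr]\geq a_n(t,x).
\end{equation}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:formula}]
Fix $n,t,x$. For $\ell,i\in\N$ write $R_{\ell,i}=\cR^{(0,\ell,i)}_t$ and
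\begin{align*}
Z_{0,i}&=\frac{W^{(0,0,-i)}_1-W^{(0,0,-i)}_t}{\sqrt{1-t}},
& A_{0,i}&=\frac{g(x+\sqrt{1-t}\,Z_{0,i})-g(x)}{\sqrt{1-t}},\\
Z_{\ell,i}&=\frac{W^{(0,\ell,i)}_{R_{\ell,i}}-W^{(0,\ell,i)}_t}{\sqrt{R_{\ell,i}-t}},
& A_{\ell,i}&=2\sqrt{1-t}\,\bigl(F^{(0,\ell,i)}_\ell-F^{(0,-\ell,i)}_{\ell-1}\bigr)
\bigl(R_{\ell,i},x+\textstyle\sqrt{R_{\ell,i}-t}\,Z_{\ell,i}\bigr).
\end{align*}
The terms with $\ell=0$ in the double sum in \eqref{eq:mlp} vanish because $f(0)=0$. Thus \eqref{eq:mlp} gives
\begin{equation}\label{eq:sum}
V^0_n(t,x)=\sum_{\ell=0}^{n-1}\sum_{i=1}^{m^{n-\ell}}\frac{A_{\ell,i}}{m^{n-\ell}}\,Z_{\ell,i}.
\end{equation}

Given $(\fr^\theta)_{\theta\in\Theta}$, the $Z_{\ell,i}$ are normalized increments of distinct Brownian motions with indices in $\Z^3$. By Remark~\ref{rem:structure}, the fields $F^{(0,\ell,i)}_\ell$, $F^{(0,-\ell,i)}_{\ell-1}$ involve only longer indices. So the $Z_{\ell,i}$ are independent standard normal vectors, jointly independent of all these fields and of the times $R_{\ell,i}$. By the same remark and the definition of $g$, the coefficient $A_{\ell,i}$ involves only the first coordinate of $Z_{\ell,i}$. Hence the coordinates $2,\ldots,d$ of all the $Z_{\ell,i}$ are jointly independent of the family $A$ of all coefficients.

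It follows that, conditionally on $A$, each of the coordinates $2,\ldots,d$ of \eqref{eq:sum} is centered normal with variance
\[
\sigma^2=\sum_{\ell=0}^{n-1}\sum_{i=1}^{m^{n-\ell}}\frac{|A_{\ell,i}|^2}{m^{2(n-\ell)}}.
\]
The mean square distance of such a coordinate from a number $c\in\R$ is therefore $\E[\sigma^2]+c^2$. Summing over these $d-1$ coordinates yields both $a_n(t,x)=(d-1)\E[\sigma^2]$ and \eqref{eq:variance}. Finally, $\E[|A_{0,i}|^2]=h(t,x)$. For $\ell\geq1$, conditioning on $(R_{\ell,i},Z_{\ell,i})$ and using Remark~\ref{rem:structure} gives $\E[|A_{\ell,i}|^2]=(Kb_\ell)(t,x)$. Inserting these values into $\E[\sigma^2]$ proves \eqref{eq:formula}.
\end{proof}

\section{Lower bounds for MLP approximations by telescoping}\label{sec:lower}

Formula \eqref{eq:formula} contains the second moments $b_\ell$ of the level differences. We do not estimate them one by one, since a lower bound for their sum is enough.

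\begin{theorem}\label{thm:lower}
In Setting~\ref{set} we have for all $n\in\N$ that
\begin{equation}\label{eq:lower}
a_n\geq\frac{(d-1)^n}{2m^{n^2}(n-1)!}\,e_{n-1}.
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Minkowski's inequality gives $\sqrt{a_\ell}\leq\sqrt{a_{\ell-1}}+\sqrt{b_\ell}$ for all $\ell\in\N$. Together with $a_0=0$ and the Cauchy--Schwarz inequality this yields for all $n\in\N$ that
\[
a_n\leq\Biggl(\sum_{\ell=1}^n\sqrt{b_\ell}\Biggr)^2\leq n\sum_{\ell=1}^nb_\ell.
\]
Since $K$ is linear and monotone, \eqref{eq:formula} now implies
\begin{equation}\label{eq:step}
a_{n+1}\geq\frac{d-1}{m^n}\sum_{\ell=1}^nKb_\ell\geq\frac{d-1}{n\,m^n}\,Ka_n.
\end{equation}
By \eqref{eq:formula} and Lemma~\ref{lem:elementary} we have $a_1=\frac{d-1}mh\geq\frac{d-1}{2m}$, which is \eqref{eq:lower} for $n=1$. If \eqref{eq:lower} holds for $n$, then \eqref{eq:step}, $Ke_{n-1}\geq e_n$, and $n^2+n\leq(n+1)^2$ show that it holds for $n+1$.
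\end{proof}

\begin{corollary}\label{cor:error}
In Setting~\ref{set} we have for all $n\in\N$, $z\in\R^{d+1}$ that
\[
\Bigl(\E\bigl[\|\bU^0_n(0,0)-z\|^2\bigr]\Bigr)^{1/2}\geq\frac{(d-1)^{n/2}}{\sqrt2\,m^{n^2/2}\,(n-1)!}.
\]
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:error}]
Combine \eqref{eq:variance} and \eqref{eq:lower} at $(t,x)=(0,0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For every $d\geq2$ apply Corollary~\ref{cor:error} with $m=n$ and $z=(u_d,\nabla_xu_d)(0,0)$. The denominator does not depend on $d$, and $d^{-p}(d-1)^{n/2}\to\infty$ as $d\to\infty$ because $n>2p$. This proves \eqref{eq:main}.
\end{proof}

\section{Two-sided bounds for MLP approximations in large dimensions}\label{sec:constants}

The proof of Theorem~\ref{thm:main} is complete at this point. Corollary~\ref{cor:error} holds in every dimension $d\geq2$, but its constant decays faster in $n$ and $m$ than the one obtained in \cite{HN} for large $d$. In this supplement we show that \eqref{eq:formula} also yields those finer estimates. Here we follow the strategy of \cite{HN} and keep only the top level, which with \eqref{eq:formula} at hand is a short induction.

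\begin{proposition}\label{prop:twosided}
In Setting~\ref{set} suppose that $D=\frac{d-1}m\geq1$. Then all $n\in\N$ satisfy
\[
\tfrac14(2D)^ne_{n-1}-(6D)^{n-1}\leq a_n\leq(6D)^n.
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:twosided}]
By \eqref{eq:formula} we have $a_1=Dh$ and $a_{n+1}=\frac1ma_n+D\,Kb_n$ for $n\in\N$. So the case $n=1$ follows from Lemma~\ref{lem:elementary}. For the induction steps we use $a_0=0$, $K1\leq4$, and the inequalities $\frac12v^2-w^2\leq(v-w)^2\leq v^2+w^2$ for $v,w\geq0$. The second of these gives $b_n\leq a_n+a_{n-1}$. Hence the upper bounds up to level $n$ imply
\[
a_{n+1}\leq(6D)^n+4D\bigl[(6D)^n+(6D)^{n-1}\bigr]=\bigl(4D+\tfrac53\bigr)(6D)^n\leq(6D)^{n+1}.
\]
This proves the upper bound for all $n$. If the lower bound holds at level $n$, then
$b_n\geq\frac12a_n-a_{n-1}\geq\frac18(2D)^ne_{n-1}-\frac32(6D)^{n-1}$, and Lemma~\ref{lem:elementary} gives
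\[
a_{n+1}\geq D\,Kb_n\geq\tfrac14(2D)^{n+1}e_n-(6D)^n.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:twosided}
In Setting~\ref{set} let $n\in\N$ and $z\in\R^{d+1}$ satisfy $d\geq3^{n+1}m\,(n-1)!$ and $\|z\|\leq1$. Then
\[
\frac{(d/m)^{n/2}}{\sqrt{8(n-1)!}}\leq\sqrt{a_n(0,0)}
\leq\Bigl(\E\bigl[\|\bU^0_n(0,0)-z\|^2\bigr]\Bigr)^{1/2}\leq5\,(6d/m)^{n/2}.
\]
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:twosided}]
The number $D=\frac{d-1}m$ satisfies $2D\geq d/m\geq8\cdot3^{n-1}(n-1)!$. Hence $D\geq1$ and $(6D)^{n-1}\leq\frac{(2D)^n}{8(n-1)!}$. The first inequality thus follows from Proposition~\ref{prop:twosided}, and the second is \eqref{eq:variance}.

For the third, use the notation of \eqref{eq:sum} with $(t,x)=(0,0)$, put $R_{0,i}=1$, and let $\zeta_{\ell,i}$ be the first coordinate of $Z_{\ell,i}$. By \eqref{eq:mlp} the first two coordinates of $\bU^0_n(0,0)$ form the vector
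\[
Y=\sum_{\ell=0}^{n-1}\sum_{i=1}^{m^{n-\ell}}\frac{A_{\ell,i}}{m^{n-\ell}}\bigl(\sqrt{R_{\ell,i}},\,\zeta_{\ell,i}\bigr).
\]
We have $A_{0,i}=|\zeta_{0,i}|$, and for $\ell\geq1$ we have $\E[|A_{\ell,i}|^2\mid R_{\ell,i},Z_{\ell,i}]\leq4\sup b_\ell\leq8(6D)^\ell$. In both cases $\E[|A_{\ell,i}|^2(1+|\zeta_{\ell,i}|^2)]\leq16(6D)^\ell$. By Minkowski's inequality the $L^2$-norm of $Y$ is at most $4\sum_{\ell=0}^{n-1}(6D)^{\ell/2}\leq3(6D)^{n/2}$. The vector of the remaining coordinates has $L^2$-norm $\sqrt{a_n(0,0)}\leq(6D)^{n/2}$, and $\|z\|\leq(6D)^{n/2}$. Adding these three bounds and using $D\leq d/m$ finishes the proof.
\end{proof}

The value function $u$ in \eqref{eq:value} satisfies $(u,\nabla_xu)(0,0)=(\sqrt{2/\pi},0)$, so Corollary~\ref{cor:twosided} applies with this vector as $z$. For fixed $n$ and $m$ the error at the origin is therefore of exact order $d^{n/2}$. The corollary contains the estimates of \cite[Theorem 3.2 and Corollary 3.3(ii)]{HN}. These assume $d\geq(1224m)^nn!$ and give the lower bound $d^{n/2}(34m)^{-n/2}(n!)^{-1/2}$ for $\sqrt{a_n(0,0)}$, the same lower bound minus one for the error, and the upper bound $6^{n+1}d^{(n+1)/2}$ for the error.

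\end{document}
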